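# DIFFERENTIALLY PRIVATE INFERENCE FOR GEODESIC REGRESSION ACROSS THE CUT LOCUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct confidence regions for least-squares geodesic regression under $\mu$-Gaussian differential privacy (GDP). The observations and the parameter range over known compact sets of fixed dimension. The region has finite-sample coverage for every distribution on these sets. It needs no pilot, no unique minimizer, no nonsingular Hessian, and no separation from the cut locus. Its size is bounded by a modulus of the unknown risk, evaluated at the order $n^{-1/2}+\sqrt{\log(2+n\mu)}/(n\mu)$. When $n\mu^2\ge\log n$, this matches a nonprivate lower bound, up to constants inside and outside the modulus, at every distribution whose loss differences have nondegenerate variance. On spheres the logarithm is necessary. At regular distributions, again for $n\mu^2\ge\log n$, the region can be tuned to lie asymptotically inside the nonprivate Wald ellipsoid built from the true covariance. For fixed $\mu$ and minimizers away from the boundary, a second construction covers the entire set of minimizers, with Hausdorff error $O(n^{-1/2})$ under quadratic growth. Both constructions use global optimization and are not claimed to be computationally efficient.

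## 1 INTRODUCTION

Geodesic regression fits a footpoint and shooting vectors by minimizing squared Riemannian distance (Fletcher, 2013). Directions, rotations and subspaces lie on compact manifolds, where this loss is neither convex nor smooth. Three difficulties already appear for the Fréchet mean, which is the model without predictors. Mass near the cut locus can add a term to the Hessian of the risk that pointwise derivatives do not detect (Hotz & Huckemann, 2015; Hotz et al., 2024). The Hessian can vanish, giving "smeary" rates such as $n^{-1/6}$ (Eltzner & Huckemann, 2019). The minimizer can also fail to be unique.

Private inference has so far been developed under regularity conditions. Kulkarni & Soto (2025) privatize the regression parameters for data confined to a ball. Jiang et al. (2026) and Chang et al. (2026) treat central and local privacy for inference on manifolds. For general estimators, Chen et al. (2026) use the asymptotics of the exponential mechanism, and Pandey et al. (2026) use resampling with a given convergence rate.

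An analyst who cannot inspect the data is poorly placed to verify such conditions. We therefore ask whether a private region can be valid for every distribution while remaining as small as the best nonprivate region at the distribution that generated the data.

One property of the loss survives at the cut locus: it is semiconcave. Its difference quotients are therefore essentially monotone along rays, which controls them at all scales at once. Semiconcavity also limits the average nonsmoothness at a minimizer, since too much of it would make the risk decrease. We build tests from difference quotients and invert them by a private search.

Our contributions, all for compact sample and parameter spaces, are the following.

- We give a $\mu$-GDP region with finite-sample coverage for every distribution, and we bound its size at each distribution (Theorems 1 and 2).
- We prove a matching lower bound at each distribution satisfying a variance condition, when $n\mu^2\ge\log n$. On spheres this threshold is sharp (Theorem 3).
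- At regular distributions, and above the same threshold, the region attains the correct Wald ellipsoid (Theorem 4). The usual sandwich ellipsoid undercovers when the responses have positive density across a cut locus of codimension one (Proposition 1).
- For fixed $\mu$, we cover all minimizers simultaneously, provided that they stay away from the boundary, with no logarithmic loss in size (Theorem 5).

The closest work, and our starting point, is Anonymous (2026). It obtains asymptotic GDP Wald regions from a private Newton step. It assumes a public chart around a unique minimizer, a positive definite Hessian, an $o_p(n^{-1/4})$ pilot, and responses that avoid the cut locus. Our coverage guarantee uses none of these.

Without privacy, Vogel (2008) and Takatsu & Kuchibhotla (2025) build confidence sets from loss comparisons, and the latter obtain adaptive rates by sample splitting. Glock & Hotz (2017) give nonasymptotic sets on the circle. Romano & Wolf (2000) combine finite-sample validity with efficiency for a bounded mean. Chernozhukov et al. (2007) and Blanchard & Jaffe (2025) estimate sets of minimizers by sublevel sets.

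Several of our tools are borrowed. The modulus follows Donoho & Liu (1991) and Zhu et al. (2016); see Asi & Duchi (2020) for private instance optimality. Our first statistic is a global analogue of the gradient norm used by Reimherr & Awan (2019). The search is the backtracking walk of Feige et al. (1994). Lemma 2 quantifies an observation of Le & Barden (2014). Lemma 3 adapts private multiplicative weights (Hardt et al., 2012) to queries with small answers, in the spirit of Ghazi et al. (2025).

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2 METHODOLOGY

### 2.1 GEODESIC REGRESSION ON THE PARAMETER BUNDLE

Let $(\mathcal M,\rho)$ be a smooth, complete, connected Riemannian manifold of dimension $d$. For $d_x\ge0$ predictors, a parameter $\theta=(p,v_1,\dots,v_{d_x})$ with $v_j\in T_p\mathcal M$, and a record $w=(x,y)$, put
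$$\gamma_\theta(x)=\mathrm{Exp}_p\Big(\sum_jx_jv_j\Big),\qquad \ell(w,\theta)=\tfrac12\rho^2\{y,\gamma_\theta(x)\}.$$
The parameter bundle has dimension $D=d(1+d_x)$. We give it the Sasaki metric, which is complete, and write $\delta$ for its distance and $\mathrm{Exp}_\theta$ for its exponential map.

The records $W_i=(X_i,Y_i)$ are i.i.d. with law $P$ on a public compact set $\mathcal W$. The parameter ranges over a public compact set $\Theta$. If $\mathcal M$ is compact, this only requires bounds on the predictors and the shooting vectors. Let $P_n$ be the empirical law, and write
$$L(\theta)=P\ell(\cdot,\theta),\qquad L_n(\theta)=P_n\ell(\cdot,\theta),\qquad \Theta_0=\arg\min_\Theta L.$$
A region $\mathcal C$ is *honest at level $1-\alpha$* if $\mathbb P(\theta_0\in\mathcal C)\ge1-\alpha$ for every $P$ on $\mathcal W$ and every $\theta_0\in\Theta_0$.

Set $R_0=\operatorname{diam}\Theta+\sqrt D$. For $\theta\in\Theta$ and tangent vectors $|h|\le R_0$, define
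$$f_{w,\theta}(h)=\ell(w,\mathrm{Exp}_\theta h)-\ell(w,\theta).$$
There are constants $G\ge1$ and $\Lambda$, independent of $w$ and $\theta$, such that
$$f_{w,\theta}\text{ is }G\text{-Lipschitz},\qquad f_{w,\theta}(h)-\Lambda|h|^2/2\text{ is concave}.\tag{1}$$
Indeed, squared distance is uniformly Lipschitz and semiconcave on compact sets, including at the cut locus (Cordero-Erausquin et al., 2001). Both properties persist under composition with maps whose first two derivatives are bounded.

Through a smooth embedding of the bundle, we identify $\Theta$ with a subset of $[0,1/2)^N$. On $\Theta$, Euclidean distance is then equivalent to $\delta$. Unless stated otherwise, constants $c,C$ depend only on $\mathcal M,\mathcal W,\Theta$ and this embedding.

### 2.2 A PRIVATE SEARCH FOR THE CONFIDENCE REGION

**Definition 1** (Dong et al., 2022). A mechanism is $\mu$-GDP if testing between its outputs on two datasets that differ in one record is at least as hard as testing $N(0,1)$ against $N(\mu,1)$.

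We use two statistics, neither of which involves derivatives. The first is the steepest average descent from $\theta$:
$$T(\theta)=\max_{\theta'\in\Theta}\frac{L_n(\theta)-L_n(\theta')}{\max\{\delta(\theta,\theta'),1/n\}}.$$
The second is local and studentized. With $\eta=(n\mu^2)^{-1/(N+10)}$ and $g_{\theta,u}(w)=-nf_{w,\theta}(u/n)$, let
$$S(\theta)=\max_{|u|=1}\frac{P_ng_{\theta,u}}{(P_ng_{\theta,u}^2+\eta)^{1/2}}$$
if the closed ball of radius $\sqrt D/n$ around $\theta$ lies in $\Theta$. Otherwise let $S(\theta)=0$.

For $E\subset\mathbb R^N$, let $T(E)$ and $S(E)$ be the infima over $E\cap\Theta$, with $\inf\varnothing=\infty$. To *query* such a quantity is to release it with fresh centered Gaussian noise. We take $\mu\le1$; a larger budget can be replaced by $1$.

**Algorithm 1** (GDP confidence region)

*Input:* the data, $\mu\in(0,1]$, and $0<\beta<\alpha<1$. Put $k=\lceil\log_2(2+n\mu)\rceil$ and $b=\sqrt{\log(4/\beta)}$. The constants $C_1,C_2$ are fixed in Appendix A.

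1. **Center.** Draw $U$ uniformly from $[0,1/2)^N$, and start at the root of the tree of dyadic subcubes of $[0,1)^N-U$. Repeat the following $2k$ times.
   - Query $T$ on the $2^N$ children of the current cube and on its complement, with variance $\sigma_1^2=6k(2^N+1)\{2G/(n\mu)\}^2$.
   - Move to the parent if the complement has the smallest answer. Otherwise move to the child with the smallest answer.

   Let $z$ be the center of the final cube.

2. **Radius.** Put $E_j=\{\theta:|\theta-z|_\infty>2^{-j}\}$, $k'=\lceil\log_2(k+1)\rceil$ and $\sigma_2^2=3k'\{2G/(n\mu)\}^2$.
   - Accept $j$ if a query of $T(E_j)$ with variance $\sigma_2^2$ exceeds $C_1b/\sqrt n+\sigma_2\sqrt{2\log(4k'/\beta)}$.
   - Regard $0$ as accepted and $k+1$ as rejected. By bisection, with at most $k'$ queries, find an accepted $j$ for which $j+1$ is rejected.

   Set $R=2^{-j}$ and $\mathcal C_0=\Theta\setminus E_j$.

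3. **Shape.** If $n\mu^2\le1$ or $n^{1/8}<C_2/\beta$, return $\mathcal C=\mathcal C_0$. Otherwise partition $\{|\theta-z|_\infty\le R\}$ into $K=\lceil1/\eta\rceil^N$ equal cubes.
   - Query $S$ on each cube, with variance $\sigma_3^2=3K\{3G^2/(n\mu\eta)\}^2$.
   - Keep the cubes whose answer is at most $(\chi+3\eta)/\sqrt n+\sqrt2\,b\sigma_3$, where $\chi^2=\chi^2_{D,1-\alpha+\beta}$.

   Return the intersection $\mathcal C$ of their union with $\Theta$.

### 2.3 ASSUMPTIONS

Theorems 1 and 2 impose no condition on $P$. Assumption 1 is used only for a lower bound. Assumption 2 is used only for comparisons with Wald regions.

**Assumption 1** (nondegenerate variance). For some $\theta_0\in\Theta_0$ and $\kappa>0$,
$$\operatorname{Var}\{\ell(W,\theta)-\ell(W,\theta_0)\}\ge\kappa^2\delta^2(\theta,\theta_0)\quad\text{for all }\theta\in\Theta.$$

**Assumption 2** (regularity). The minimizer $\theta_0$ is unique and interior, and
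$$L(\mathrm{Exp}_{\theta_0}h)=L(\theta_0)+\tfrac12h^\top Ah+o(|h|^2)$$
with $A\succ0$. The score $\psi(w)=\nabla f_{w,\theta_0}(0)$ has covariance $J_0\succ0$.

The score exists almost surely by Lemma 2. Neither assumption keeps responses away from the cut locus, and Assumption 1 places no condition on the growth of $L$.

## 3 THEORETICAL RESULTS

### 3.1 PRIVACY AND COVERAGE

**Theorem 1** (Finite-sample validity). *For every $n$, Algorithm 1 is $\mu$-GDP and honest at level $1-\alpha$.*

### 3.2 OPTIMAL SIZE AT EACH DISTRIBUTION

For $\theta_0\in\Theta_0$, define
$$\omega_P(t)=\max\{\delta(\theta,\theta_0):\theta\in\Theta,\ L(\theta)-L(\theta_0)\le t\,\delta(\theta,\theta_0)\},\qquad t_n=\frac1{\sqrt n}+\frac{\sqrt{\log(2+n\mu)}}{n\mu}.$$

**Theorem 2** (Adaptive size). *For each $\nu\in(0,1)$ there is $C_\nu$ such that, for all $n,\mu,\beta,P$ and $\theta_0\in\Theta_0$, with probability at least $1-\nu$,*
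$$\sup_{\theta\in\mathcal C}\delta(\theta,\theta_0)\le C_\nu\max\{\omega_P(C_\nu b\,t_n),\,t_n\}.$$

If $L(\theta)-L(\theta_0)\asymp\delta(\theta,\theta_0)^a$ with $a\ge2$ and $\beta$ is fixed, the radius is $O_p(t_n^{1/(a-1)})$. For fixed $\mu$, this is $n^{-1/2}$ when $a=2$ and $n^{-1/6}$ when $a=4$. The algorithm does not know $a$.

**Theorem 3** (Lower bounds). *Let $\mathcal C'$ be any $\mu$-GDP region that is honest at level $1-\alpha$, and let $\nu\in(0,1)$.*

*(a) Let $\mu\in(0,\infty]$, where $\mu=\infty$ means no privacy constraint. At every $P$ satisfying Assumption 1, with probability at least $1-2\alpha-\nu$,*
$$\operatorname{diam}\mathcal C'\ge c\,\omega_P\Big(c\min\Big\{1,\frac1{\sqrt n}+\frac1{n\mu}\Big\}\Big),$$
*where $c>0$ depends only on $G,\kappa,\nu$.*

*(b) Let $\mathcal M=\mathbb S^d$, $\mathcal W=\{|x|\le1\}\times\mathbb S^d$ and $\Theta=\{\max_j|v_j|\le1\}$. There are $c,C>0$, depending only on $d,d_x,\nu$, with the following property. If $\mu\le1$ and $n\mu\ge C$, then some $P$ satisfies*
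$$\omega_P\Big(\frac{c\sqrt{\log(n\mu)}}{n\mu}\Big)\le(n\mu)^{-1/(2d)}\quad\text{and}\quad\mathbb P\{\operatorname{diam}\mathcal C'\ge(n\mu)^{-1/(4d)}\}\ge1-\alpha-\nu.$$

If $n\mu^2\ge\log n$, then $t_n\asymp n^{-1/2}$. For fixed $\beta$, Theorem 2 then matches part (a) with $\mu=\infty$. The competitor may be nonprivate and designed for the particular $P$, as long as it is honest.

If $n\mu^2=o(\log n)$ and $n\mu\to\infty$, then $n^{-1/2}=o\{\sqrt{\log(n\mu)}/(n\mu)\}$. Part (b) shows that in this range no procedure on a sphere satisfies Theorem 2 with $t_n$ replaced by a sequence of smaller order. Thus $n\mu^2\asymp\log n$ is the threshold for attaining the nonprivate bound at all distributions simultaneously.

### 3.3 COMPARISON WITH WALD REGIONS

Under Assumption 2, we use normal coordinates $h$ at $\theta_0$. Let $\widehat h$ be the coordinate of a nonprivate minimizer of $L_n$.

**Theorem 4** (Efficiency). *Fix $P$ satisfying Assumption 2. Suppose that $n\mu_n^2\ge\log n$, $\beta_n\ge\eta_n$ and $\beta_n\to\beta_\infty\in[0,\alpha)$. Then $\sqrt n\,\widehat h\Rightarrow N(0,A^{-1}J_0A^{-1})$. Moreover, for every $\epsilon>0$, with probability tending to one,*
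$$\mathcal C\subset\big\{\mathrm{Exp}_{\theta_0}h:\ n(h-\widehat h)^\top AJ_0^{-1}A(h-\widehat h)\le\chi^2_{D,1-\alpha+\beta_\infty}+\epsilon\big\}.$$

Taking $\beta_n\to0$ gives the full-sample ellipsoid of level exactly $1-\alpha$. The price is the factor $b$ in Theorem 2, which may diverge arbitrarily slowly.

The algorithm never estimates $A$. This matters because $A$ can differ from the mean pointwise Hessian $A_0=\mathbb E\nabla^2f_{W,\theta_0}(0)$, which is what sandwich estimators target.

**Proposition 1** (Undercoverage of the sandwich region). *Let $\mathcal M$ be compact, let Assumption 2 hold, and let $Y$ have a positive continuous density given $X$. Then $A\preceq A_0$. Suppose also that, with positive probability, the cut locus of $\gamma_{\theta_0}(X)$ has positive $(d-1)$-dimensional Hausdorff measure. Then $A\ne A_0$, and the Wald ellipsoid centered at $\widehat h$ with covariance $A_0^{-1}J_0A_0^{-1}/n$ has limiting coverage strictly below its nominal level.*

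*The cut locus has positive $(d-1)$-dimensional measure at every point if $\mathcal M$ is not simply connected. It does so on a nonempty open set if $\mathcal M$ is any closed surface other than a round sphere.*

The first case includes circles, tori, $SO(3)$ and real projective spaces. For Fréchet means, the missing term was identified by Hotz & Huckemann (2015) and Hotz et al. (2024). The proposition does not conflict with Anonymous (2026), whose assumptions exclude these distributions.

### 3.4 THE ENTIRE SET OF MINIMIZERS

If $\Theta_0$ is, say, a circle, a bound on the diameter says little. One would instead like to release a thin neighborhood of the whole set.

**Theorem 5** (Simultaneous coverage). *Fix $\mu,\alpha,r_*\in(0,1]$. There are $C,n_0$, which may depend on these values, and for each $n\ge n_0$ a $\mu$-GDP region $\mathcal C^*$, with the following property. For every $P$ such that the closed $r_*$-neighborhood of $\Theta_0$ lies in $\Theta$, with probability at least $1-\alpha$,*
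$$\Theta_0\subset\mathcal C^*\subset\big\{\theta:\ \delta(\theta,\Theta_0)<1/n\ \text{ or }\ L(\theta)-\min L\le Cn^{-1/2}\delta(\theta,\Theta_0)\big\}.$$

If $L-\min L\ge c\,\delta^2(\cdot,\Theta_0)$, the Hausdorff error is $O(n^{-1/2})$, whatever the dimension or shape of $\Theta_0$. For Fréchet means on a closed manifold with $\Theta=\mathcal M$, the neighborhood condition holds for every $P$.

## 4 CONCLUDING REMARKS

On compact sample and parameter spaces, valid private inference for geodesic regression needs no regularity of the distribution. Once $n\mu^2\ge\log n$, it is also as precise as honest nonprivate inference, in the senses of Theorems 2–4.

The results concern statistical possibility. The constants depend on the geometry and are exponential in the dimension. Approximating the queries by exhaustive search takes $n^{O(D)}$ loss evaluations, and we report no experiments. We have not determined the optimal size when Assumption 1 fails, nor the smallest privacy budget for which Theorem 5 holds.

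## REFERENCES

Anonymous. Differentially private inference for geodesic regression on Riemannian manifolds. Submission to ICLR 2027, 2026.

H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

M. Blanchard and A. Q. Jaffe. Fréchet mean set estimation in the Hausdorff metric, via relaxation. *Bernoulli*, 2025.

M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

X. Chang, Y. Jiang, and Q. Hu. Locally private inference for Riemannian stochastic optimization. arXiv:2609.22642, 2026.

Y.-W. Chen, Y. H. Cho, and J. Awan. Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389, 2026.

V. Chernozhukov, H. Hong, and E. Tamer. Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 2007.

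D. Cordero-Erausquin, R. McCann, and M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 2001.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *JRSS B*, 2022.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

B. Eltzner and S. Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.*, 2019.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

P. T. Fletcher. Geodesic regression and the theory of least squares on Riemannian manifolds. *IJCV*, 2013.

B. Ghazi et al. PREM: privately answering statistical queries with relative error. *COLT*, 2025.

M. Glock and T. Hotz. Constructing universal, non-asymptotic confidence sets for intrinsic means on the circle. *Geometric Science of Information*, 2017.

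L. W. Green. Auf Wiedersehensflächen. *Ann. of Math.*, 1963.

M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.

T. Hotz and S. Huckemann. Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.*, 2015.

T. Hotz, H. Le, and A. Wood. Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields*, 2024.

J. Itoh and M. Tanaka. The dimension of a cut locus on a smooth Riemannian manifold. *Tohoku Math. J.*, 1998.

Y. Jiang, X. Chang, and Q. Hu. Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762, 2026.

A. Kulkarni and C. Soto. Differentially private geodesic regression. arXiv:2504.11304, 2025.

H. Le and D. Barden. On the measure of the cut locus of a Fréchet mean. *Bull. London Math. Soc.*, 2014.

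Y. Liu, K. Sun, B. Jiang, and L. Kong. Identification, amplification and measurement: a bridge to Gaussian differential privacy. *NeurIPS*, 2022.

S. Pandey, P. Sarkar, P.-L. Loh, and D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.

M. Reimherr and J. Awan. KNG: the K-norm gradient mechanism. *NeurIPS*, 2019.

J. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.

K. Takatsu and A. K. Kuchibhotla. Bridging root-$n$ and non-standard asymptotics: adaptive inference in M-estimation. Preprint, 2025.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

S. Vogel. Universal confidence sets for solutions of optimization problems. *SIAM J. Optim.*, 2008.

Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.

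## A TECHNICAL PROOFS

We use the following facts about GDP. The first three are from Dong et al. (2022), and the last is from Liu et al. (2022).

- Adding $N(0,\sigma^2)$ noise to a statistic of sensitivity $s$ is $(s/\sigma)$-GDP.
- Squared budgets add under adaptive composition.
- On datasets that differ in $H$ records, the output laws of a $\mu$-GDP mechanism have KL divergence at most $H^2\mu^2/2$ and total variation distance at most $H\mu$.
- Pure $\epsilon$-DP implies $2\epsilon$-GDP.

### A.1 AUXILIARY LEMMAS

For a unit tangent vector $u$ at $\theta$ and $0<r\le R_0$, define
$$q_{\theta,u,r}(w)=-f_{w,\theta}(ru)/r+\Lambda r/2.$$
These functions are uniformly bounded. By (1),
$$q_{\theta,u,r}\text{ is nondecreasing in }r,\qquad q_{\theta,u,r}+q_{\theta,-u,r}\ge0,\qquad|q_{\theta,u,r}-q_{\theta,u',r}|\le G|u-u'|.\tag{2}$$
We omit the subscript $\theta$ when it equals $\theta_0$.

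**Lemma 1.** *For every $P$ and $\theta_0\in\Theta$, the class $\{q_{u,r}\}$ is $P$-Donsker. There is $C_1$ such that $Z_n=\sup_{u,r}|(P_n-P)q_{u,r}|$ satisfies*
$$\mathbb P\big\{Z_n>C_1\sqrt{\log(1/\nu)/n}\big\}\le\nu\qquad\text{for }\nu\le1/4.$$

*Proof.* Fix $u$, and extend $q_{u,r}$ to $r=0$ by its monotone limit. The map $r\mapsto Pq_{u,r}$ is continuous, monotone and bounded. For $\epsilon\le1$, choose at most $C/\epsilon^2$ radii $0=r_0<r_1<\dots$, ending at $R_0$, between which it increases by at most $\epsilon^2$. Each difference $q_{u,r_{i+1}}-q_{u,r_i}$ is nonnegative and bounded, so its $L^2(P)$ norm is at most $C\epsilon$.

Let $u$ range over an $\epsilon$-net of the unit sphere. By (2), the brackets $[q_{u,r_i}-G\epsilon,\ q_{u,r_{i+1}}+G\epsilon]$ cover the class. There are at most $(C/\epsilon)^{D+2}$ of them. The bracketing theorems (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35) give the Donsker property and $\mathbb EZ_n\le C/\sqrt n$. The bounded differences inequality gives the tail bound. □

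The increments of $L_n$ and $L$ between $\theta_0$ and $\theta$ differ by at most $Z_n\delta(\theta,\theta_0)$. Hence, for $\theta_0\in\Theta_0$ and $s>0$,
$$T(\theta_0)\le Z_n,\qquad T(\theta)\ge s-Z_n\ \text{ whenever }\ \delta(\theta,\theta_0)>\max\{\omega_P(s),1/n\}.\tag{3}$$

**Lemma 2.** *Let $\theta_0\in\Theta_0$, and suppose that its closed ball of radius $r_*\in(0,R_0]$ lies in $\Theta$. Then $f_W$ is almost surely differentiable at $0$. Its gradient $\psi$ satisfies $|\psi|\le G$ and $P\psi=0$. With $C$ independent of $r_*$,*
$$P\sup_{|h|\le r}|f(h)-\psi^\top h|\le Cr^2\qquad(r\le r_*/\sqrt D),\tag{4}$$
$$0\le P(q_{u,r'}-q_{u,r})\le\Lambda r'\qquad(r\le r'\le r_*).\tag{5}$$

*Proof.* Let $\psi(w)$ be the supergradient of least norm at $0$ of the concave function in (1). Then $|\psi|\le G$, and
$$e_w(h)=\psi(w)^\top h+\Lambda|h|^2/2-f_w(h)$$
is convex and nonnegative. For $|h|\le r_*$, minimality gives $Pf(h)\ge0$. Therefore
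$$0\le Pe(h)\le(P\psi)^\top h+\Lambda|h|^2/2.$$
Letting $h\to0$ in every direction forces $P\psi=0$. Hence $Pe(h)\le\Lambda|h|^2/2$.

The ball of radius $r$ lies in the convex hull of the $2D$ vectors of length $\sqrt D\,r$ along the coordinate axes. By convexity, $\sup_{|h|\le r}e_w(h)$ is at most the sum of $e_w$ over these vectors. Its mean is thus at most $\Lambda D^2r^2$, which proves (4). The ratio $r^{-1}\sup_{|h|\le r}e_w(h)$ is monotone in $r$ and its mean tends to zero. This proves almost sure differentiability.

Minimality also gives $Pq_{\pm u,r}\le\Lambda r/2$ for $r\le r_*$. By (2), $P(q_{u,r'}-q_{u,r})\le Pq_{u,r'}+Pq_{-u,r}\le\Lambda r'$. □

**Lemma 3.** *Let $\mathcal Q$ be a family of $[0,1]$-valued functions on a set $\mathcal X$, with $|\mathcal Q|,|\mathcal X|\le n^{C}$, $n\ge2$ and $\mu\le1$. For a sufficiently large $C'$, put $a=C'p^{1/4}\log n/\sqrt{n\mu}$, and suppose that $a\le p\le1$. There is a $\mu$-GDP mechanism returning a law $\widetilde P$ such that, with probability at least $1-1/n$,*
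$$|\min(\widetilde Pe,p)-\min(P_ne,p)|\le3a\qquad\text{for all }e\in\mathcal Q.$$

*Proof.* Start with $\widetilde P$ uniform, and run at most $m=\lfloor4p\log|\mathcal X|/a^2\rfloor+1$ rounds. In each round, apply the exponential mechanism with parameter $\mu/(2\sqrt m)$ to these options:

- a pair $(e,\pm)$, with score $\pm\{\min(P_ne,p)-\min(\widetilde Pe,p)\}$;
- stopping, with score $2a$.

If $(e,\pm)$ is selected, reweight $\widetilde P$ by $\exp(\pm se)$, where $s=a/(2p)$. The scores have sensitivity $1/n$, so the procedure is $\mu$-GDP.

With probability at least $1-1/n$, every selected score is within $C\sqrt m\log n/(n\mu)\le a$ of the best one. On this event, stopping implies the asserted accuracy. Any other selection has score at least $a$, and it decreases $\mathrm{KL}(P_n\|\widetilde P)$ by
$$\pm sP_ne-\log\widetilde P\exp(\pm se)\ge\pm s(P_ne-\widetilde Pe)-s^2\widetilde Pe.$$

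For the plus sign, $\widetilde Pe\le p$, so the decrease is at least $sa-s^2p$. For the minus sign, $P_ne\le p-a$ and $\widetilde Pe\ge P_ne+a$, so it is at least $s(1-s)a-s^2(p-a)=sa-s^2p$. In both cases it is at least $a^2/(4p)$. The initial divergence is at most $\log|\mathcal X|$, so stopping is selected within $m$ rounds. □

### A.2 PROOF OF THEOREM 1

**Step 1: privacy.** Suprema and infima over public sets do not increase sensitivity. Thus every finite $T(E)$ has sensitivity at most $2G/n$. Whether $T(E)=\infty$ is public.

For $S$, write $a=P_ng$ and $v=P_ng^2+\eta$, with primes for an adjacent dataset. Stage 3 runs only when $\eta<1$. Since $|a|\le\sqrt v$,
$$\Big|\frac a{\sqrt v}-\frac{a'}{\sqrt{v'}}\Big|\le\frac{|a-a'|+|\sqrt v-\sqrt{v'}|}{\sqrt{v'}}\le\frac{2G}{n\sqrt\eta}+\frac{G^2}{2n\eta}\le\frac{3G^2}{n\eta}.$$
Each stage is therefore $(\mu/\sqrt3)$-GDP, and their composition is $\mu$-GDP.

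**Step 2: coverage of $\mathcal C_0$.** Fix $\theta_0\in\Theta_0$. With probability at least $1-\beta/2$, we have $Z_n\le C_1b/\sqrt n$, and no noise in Stage 2 exceeds $\sigma_2\sqrt{2\log(4k'/\beta)}$. On this event, an accepted $j\ge1$ has $T(E_j)>Z_n\ge T(\theta_0)$, so $\theta_0\notin E_j$. Also $E_0\cap\Theta=\varnothing$. Hence $\mathbb P(\theta_0\notin\mathcal C_0)\le\beta/2$, which completes the proof if Stage 3 is skipped.

**Step 3: calibration of $S$.** Suppose that Stage 3 runs. We may assume that the ball of radius $\sqrt D/n$ around $\theta_0$ lies in $\Theta$, since otherwise $S(\theta_0)=0$. Let $J_0=P\psi\psi^\top$, which may be singular here, and put
$$e_n=P_n\sup_{|u|=1}|g_{\theta_0,u}+\psi^\top u|.$$
By (4), $\mathbb Ee_n\le C/n$. By Markov's inequality, outside an event of probability $C/(\eta^2\sqrt n)$,
$$e_n\le\eta^2/\sqrt n,\qquad\|P_n\psi\psi^\top-J_0\|\le\eta/4.$$
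Take $C_2$ large enough that $\sqrt n\ge8G$. Then
$$P_ng_{\theta_0,u}^2+\eta\ge u^\top J_0u-\eta/4-2Ge_n+\eta\ge u^\top(J_0+\eta I/2)u.$$
It follows that $\sqrt n\,S(\theta_0)\le|\xi|+2\eta$, where $\xi=n^{-1/2}\sum_i\zeta_i$ and $\zeta_i=(J_0+\eta I/2)^{-1/2}\psi(W_i)$.

The $\zeta_i$ are centered, have covariance at most $I$, and satisfy $\mathbb E|\zeta_i|^3\le C\eta^{-1/2}$. Choose a smooth $[0,1]$-valued function that vanishes on $\{|x|\le\chi\}$, equals one on $\{|x|\ge\chi+\eta\}$, and has third derivatives bounded by $C\eta^{-3}$. Lindeberg's replacement argument for this function gives
$$\mathbb P(|\xi|>\chi+\eta)\le\alpha-\beta+C/(\eta^4\sqrt n).$$
Since $\eta\ge n^{-1/11}$, we have $\eta^4\sqrt n\ge n^{1/8}\ge C_2/\beta$. For sufficiently large $C_2$, therefore,
$$\mathbb P\{\sqrt n\,S(\theta_0)>\chi+3\eta\}\le\alpha-3\beta/4.$$

Finally, the noise on the cube containing $\theta_0$ exceeds $\sqrt2\,b\sigma_3$ with probability at most $\beta/4$. The failure probabilities sum to at most $\alpha$. □

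### A.3 PROOF OF THEOREM 2

Call a step of Stage 1 *bad* if one of its noises exceeds $\tau$ in absolute value. These events are independent. Choose $\tau\le C_\nu t_n$ so that each has probability at most $p_0=(\nu/16)^4$.

With probability at least $1-\nu/2$, both $Z_n$ and the absolute values of all noises in Stage 2 are at most $C_\nu t_n$. We work on this event. The acceptance threshold in Stage 2 is at most $Cbt_n$. Choose $s=C'_\nu bt_n$ with $C_\nu'$ large, and put
$$r=\max\{\omega_P(s),t_n\},\qquad B=\{\theta\in\Theta:\delta(\theta,\theta_0)\le r\}.$$
By (3), the following statements hold.

(i) In a step that is not bad, a set containing $\theta_0$ receives a smaller answer than every set disjoint from $B$.

(ii) In Stage 2, every queried $E_j$ that is disjoint from $B$ is accepted.

The set $B$ is deterministic. For $j\ge1$, the shifted grid of side $2^{-j}$ cuts it with probability at most $Cr2^j$. So, with probability at least $1-\nu/4$, it lies in a single dyadic cube $Q^*$ of side at most $C_\nu r$. We take the root if $r$ is large. Since $r\ge2^{-k}$, we may take $Q^*$ of depth at most $k$.

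Consider the tree distance from the current cube to the subtree rooted at $Q^*$. By (i), a step that is not bad acts as follows.

- From a strict ancestor of $Q^*$, it moves to the child containing $Q^*$.
- From a cube disjoint from $Q^*$, it moves to the parent.
- From $Q^*$, it moves to a child.

No step leaves the subtree from a strict descendant of $Q^*$. Thus a step that is not bad reduces a positive distance by one and preserves distance zero. A bad step increases the distance by at most one.

Suppose that the final distance is positive. If the distance was zero at some time, more than half of the steps after the last such time were bad. If it was never zero, more than a quarter of all $2k$ steps were bad, because the initial distance is at most $k$. In either case, for some $l\ge1$, at least a quarter of the last $l$ steps were bad. This has probability at most
$$\sum_{l\ge1}2^lp_0^{l/4}\le\nu/4.$$
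Hence, with total probability at least $1-\nu$, we have $z\in Q^*$, $B\subset Q^*$, and (ii).

If Stage 2 returns $j=k$, then $R\le t_n$. Otherwise $j+1$ was rejected, so $E_{j+1}$ meets $B$ by (ii). Then $R/2$ is at most the side of $Q^*$. In both cases
$$R+|z-\theta_0|_\infty\le C_\nu r.\tag{6}$$
Since $\mathcal C\subset\mathcal C_0$, the theorem follows. □

### A.4 PROOF OF THEOREM 3

**(a)** Put
$$s=\nu\min\{1,\max(n^{-1/2},(n\mu)^{-1})\},\qquad t=s\kappa^2/(4G).$$
Let $\theta_1$ attain $\omega=\omega_P(t)$, which we may assume is positive. Define
$$F=\ell(\cdot,\theta_1)-\ell(\cdot,\theta_0),\qquad g=\frac{F-PF}{2G\omega},\qquad dQ=(1-sg)\,dP.$$
Since $|g|\le1$ and $Pg=0$, $Q$ is a probability law on $\mathcal W$. By Assumption 1,
$$QF=PF-\frac{s\operatorname{Var}F}{2G\omega}\le t\omega-2t\omega=-t\omega.$$
Let $\theta_2$ minimize the risk under $Q$. Since $\theta_0$ minimizes it under $P$,
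$$-t\omega\ge Q\{\ell(\cdot,\theta_2)-\ell(\cdot,\theta_0)\}\ge-sG\,\delta(\theta_2,\theta_0).$$
Hence $\delta(\theta_2,\theta_0)\ge\kappa^2\omega/(4G^2)$.

The laws of $\mathcal C'$ under $P$ and $Q$ are within $\nu$ in total variation. If $s\le\nu/\sqrt n$, this follows from $\mathrm{KL}(Q^n\|P^n)\le ns^2$ and Pinsker's inequality. If $s\le\nu/(n\mu)$, couple the samples with expected Hamming distance at most $ns$ and use group privacy. By honesty, under $P$ the region contains both $\theta_0$ and $\theta_2$ with probability at least $1-2\alpha-\nu$.

**(b)** Put $t=c_1\sqrt{\log(n\mu)}/(n\mu)$, with $c_1$ small. Let $X$ be uniform on the unit ball and independent of $Y$. Under $P_*$, let $Y$ be uniform on $\mathbb S^d$. Under $P_p$, let $Y$ be uniform outside the cap of mass $t$ centered at $-p$. This cap has radius $a\le Ct^{1/d}$.

For $p'\in\mathbb S^d$, let $m_p(p')$ be the average of $\rho^2(p',\cdot)/2$ over the cap. The risk under $P_*$ is constant. Hence, under $P_p$ and with $\theta_p=(p,0)$,
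$$L(\theta)-L(\theta_p)=\frac t{1-t}\,\mathbb E\big[m_p(p)-m_p\{\gamma_\theta(X)\}\big].$$
Among sets of mass $t$, the cap opposite a point has the largest mean squared distance from that point. Thus $m_p(p')\le m_p(p)$, and $\theta_p$ is a minimizer.

Moreover, $|m_p(p')-\{\pi-\rho(p',p)\}^2/2|\le\pi a$. Therefore
$$m_p(p)-m_p(p')\ge\pi\rho(p',p)/2-2\pi a.$$
We also have $\mathbb E\rho\{\gamma_\theta(X),p\}\ge c\,\delta(\theta,\theta_p)$. Near $\theta_p$, this follows by linearizing $\gamma_\theta(x)$, since the first-order term is a nonzero affine function of $x$. Elsewhere it follows from compactness, since the left side vanishes only at $\theta_p$. By symmetry, $c$ does not depend on $p$. Consequently, for large $n\mu$,
$$\omega_{P_p}(ct)\le Ca\le(n\mu)^{-1/(2d)}.$$

We finish with a packing argument as in Bun & Steinke (2016). Choose $m\ge c(n\mu)^{1/4}$ points $p_j$ at mutual distances at least $\epsilon=(n\mu)^{-1/(4d)}$. The parameters $\theta_{p_j}$ have the same separation. Samples from $P_{p_j}$ and $P_*$ can be coupled with Hamming distance $\mathrm{Bin}(n,t)$. By group privacy and convexity, the KL divergence between the output laws is at most $\mu^2(n^2t^2+nt)/2$.

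By Fano's inequality, the average probability of identifying $j$ is at most
$$\frac{\mu^2(n^2t^2+nt)/2+\log2}{\log m}.$$
This is at most $\nu$ when $c_1$ is small and $n\mu$ is large. A region that contains $\theta_{p_j}$ and has diameter less than $\epsilon$ identifies $j$. For some $j$, this event therefore has probability at most $\nu$. Honesty gives $\mathbb P(\operatorname{diam}\mathcal C'\ge\epsilon)\ge1-\alpha-\nu$ under $P_{p_j}$. □

### A.5 PROOF OF THEOREM 4

Constants in this proof may depend on $P$.

**Step 1: localization.** Assumption 2 and compactness give $L(\theta)-L(\theta_0)\ge c\,\delta^2(\theta,\theta_0)$ on $\Theta$. Hence $\omega_P(t)\le Ct$. Also $t_n=O(n^{-1/2})$, $\eta\to0$ and $b\le\sqrt{\log(4/\eta)}$.

By (6), with probability tending to one, $\mathcal C_0$ lies within $r_n=n^{-1/4}$ of $\theta_0$. The cubes in Stage 3 have diameter $O_p(\eta b/\sqrt n)=o_p(n^{-1/2})$. That stage runs for large $n$, because $\beta\ge\eta\ge n^{-1/11}$.

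Since $\sigma_3\le C\eta^4/\sqrt n$, its largest noise and its margin $\sqrt2\,b\sigma_3$ are $o_p(n^{-1/2})$. Thus every retained cube contains a point $\theta$ with
$$\sqrt n\,S(\theta)\le\chi+o_p(1),\tag{7}$$
uniformly over the cubes.

**Step 2: expansion of the empirical risk.** Put $F_n(h)=P_nf(h)$ and $h_n=-A^{-1}P_n\psi$. By Lemma 1, the functions $\{f(h)-\psi^\top h\}/|h|$ form a Donsker class. By Lemma 2, their $L^2(P)$ norms tend to zero as $h\to0$. Asymptotic equicontinuity and Assumption 2 give, uniformly for $|h|\le3r_n$,
$$\big|F_n(h)-\tfrac12h^\top Ah+h^\top Ah_n\big|\le\epsilon_n(|h|+n^{-1/2})^2,\qquad\epsilon_n=o_p(1).\tag{8}$$
We may assume $\epsilon_n\ge n^{-1/2}$.

An empirical minimizer satisfies $|\widehat h|\le\omega_P(Z_n)=O_p(n^{-1/2})$. Comparing $F_n(\widehat h)$ with $F_n(h_n)$ in (8) gives $\widehat h=h_n+o_p(n^{-1/2})$. This proves asymptotic normality.

**Step 3: a lower bound for $S$.** Fix $|h|\le r_n$ and a unit vector $u$. Put $s=|h|+n^{-1/2}$ and $a=\sqrt{\epsilon_n}\,s\ge n^{-3/4}$. Choose $a'>0$ so that the points with coordinates $h$ and $h+a'u$ are at distance $1/n$. Then $na'\to1$ uniformly, so $a'\le a$ for large $n$.

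A forward slope of a concave function is at most a backward slope. By (1) and (8),
$$\frac{F_n(h+a'u)-F_n(h)}{a'}\le\frac{F_n(h)-F_n(h-au)}a+\Lambda a\le u^\top A(h-h_n)+C\sqrt{\epsilon_n}\,s.$$
The function $g=n\{f(h)-f(h+a'u)\}$ occurs in the definition of $S(\mathrm{Exp}_{\theta_0}h)$. The last display bounds $P_ng$ from below.

If a concave function is differentiable at $0$, its supergradients at nearby points converge to its gradient at $0$. Hence $\sup_{h,u}|g+\psi^\top u|\to0$ almost surely. By bounded convergence, $P_ng^2+\eta=u^\top J_0u+o_p(1)$ uniformly.

Take $u$ proportional to $-J_0^{-1}A(h-h_n)$, or arbitrary if $h=h_n$. Since $s\le|h-h_n|+O_p(n^{-1/2})$, we obtain, uniformly in $h$,
$$\sqrt n\,S(\mathrm{Exp}_{\theta_0}h)\ge\{1-o_p(1)\}\sqrt n\,|J_0^{-1/2}A(h-h_n)|-o_p(1).$$
Together with (7), the bound on the cube diameters, and $\widehat h=h_n+o_p(n^{-1/2})$, this proves the inclusion. □

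### A.6 PROOF OF PROPOSITION 1

For a unit vector $u$, put $\Delta_r(w)=\{f_w(ru)+f_w(-ru)\}/r^2\le\Lambda$. As $r\to0$, we have $P\Delta_r\to u^\top Au$. Cut loci are closed and have zero volume, so $\Delta_r\to u^\top\nabla^2f_W(0)u$ almost surely. Fatou's lemma, applied to $\Lambda-\Delta_r$, shows that the pointwise Hessian is integrable and that $A\preceq A_0$.

Now fix $x$ such that the cut locus of $p'=\gamma_{\theta_0}(x)$ has positive $\mathcal H^{d-1}$ measure. The cut points that are conjugate along a minimizing geodesic form an $\mathcal H^{d-1}$-null set (Itoh & Tanaka, 1998). Every other cut point is reached from $p'$ by two minimizing geodesics on $[0,1]$, with initial velocities $v\ne v'$.

The derivative $V$ of $\theta\mapsto\gamma_\theta(x)$ is onto, because a Jacobi field can take any prescribed terminal value. Hence there are a coordinate vector $u$, a constant $c>0$ and a set $E$ of cut points with $\mathcal H^{d-1}(E)>0$ on which $\langle v-v',Vu\rangle\ge c$, after ordering $v,v'$ suitably.

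Both $-v$ and $-v'$ are supergradients of $\rho^2(y,\cdot)/2$ at $p'$. Thus $r^2\Delta_r\le-cr+Cr^2$ on $E$. Since $r^2\Delta_r$ is uniformly Lipschitz in $y$, for small $r$ we have $\Delta_r\le-c/(2r)$ on the $c'r$-neighborhood $E_r$ of $E$.

A maximal $c'r$-separated subset of $E$ has at least a constant times $r^{1-d}$ points. So $E_r$ has conditional probability at least a constant times $r$. Its contribution to $\mathbb E(\Lambda-\Delta_r\mid X=x)$ is therefore bounded away from zero. The indicator of its complement tends to one almost surely, and Fatou's lemma applies there. The conditional Fatou inequality is thus strict. Summing over coordinate vectors and integrating over $x$ gives $\operatorname{tr}A<\operatorname{tr}A_0$.

By Step 2 of Section A.5, the limiting coverage is $\mathbb P(|BZ|^2\le\chi^2_{D,1-\alpha})$, where $Z$ is standard normal and $B=J_0^{-1/2}A_0A^{-1}J_0^{1/2}$. Since $\det B>1$, this ellipsoid has smaller volume than the nominal ball. Centered balls maximize Gaussian measure at a given volume, so the coverage is below $1-\alpha$.

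For the last assertions, suppose that a cut locus is $\mathcal H^{d-1}$-null. In a chart, almost every translate of a segment misses it, so every loop can be perturbed into its complement. That complement is diffeomorphic to a ball. Hence $\mathcal M$ is simply connected.

On a closed surface each cut locus is connected, so it has positive length unless it is a single point. The points whose cut locus is a single point form a closed set, by continuity of the cut time. If this set is the whole surface, the surface is a round sphere by the theorem of Green (1963). □

### A.7 PROOF OF THEOREM 5

Let $i=(\theta,u,r)$ range over $\theta\in\Theta$, unit tangent vectors $u$, and $r\in[1/n,R_0]$. This index set has dimension at most $2D$. On the part where $r\ge r'$, the function $q_i(w)$ is $(C/r')$-Lipschitz in both $i$ and $w$.

**Step 1: fluctuations over all minimizers.** Let $Z^*$ be the supremum of $|(P_n-P)q_i|$ over indices with $\theta\in\Theta_0$. With $s_j=2^{-j}r_*$,
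$$q_{\theta,u,r}=q_{\theta,u,r\vee r_*}-\sum_{0\le j\le\log_2n}\big(q_{\theta,u,r\vee s_j}-q_{\theta,u,r\vee s_{j+1}}\big).$$
The leading terms form a bounded Lipschitz parametric class, which contributes $C/\sqrt n$ to $\mathbb EZ^*$.

The $j$th differences are nonnegative and bounded. By (5), their second moments are at most $C2^{-j}$. Their bracketing numbers are at most $(C2^j/\epsilon)^{2D}$. The maximal inequality for bounded classes with small variance (van der Vaart, 1998, Lemma 19.36) bounds their contribution by
$$Cn^{-1/2}\big\{\sqrt{(j+1)2^{-j}}+(j+1)n^{-1/2}\big\}.$$
Summing over $j$ gives $\mathbb EZ^*\le C/\sqrt n$. Choose $C_3$ so that $Z^*\le C_3/\sqrt n$ with probability at least $1-\alpha/2$.

**Step 2: the release.** Put $r_0=n^{-1/(5D)}$. The functions $q_i$ with $r\ge r_0$ have a public $r_0$-net in the supremum norm, of size $Cr_0^{-4D}=Cn^{4/5}$. Release their empirical means by the Gaussian mechanism with budget $\mu/\sqrt2$. With probability at least $1-1/n$, all errors are at most $Cn^{-3/5}\sqrt{\log n}$.

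For each $i=(\theta,u,r)$, let $\bar q_i$ be a net function within $r_0$ of $q_{\theta,u,r\vee r_0}$. Put $e_i=\bar q_i+r_0-q_i$. By (2),
$$0\le e_i\le q_{\theta,u,r\vee r_0}-q_{\theta,u,r}+2r_0.\tag{9}$$
Round the records, and the index of $q_i$, to public nets of mesh $n^{-2}$, and truncate the resulting functions at zero. This changes each $e_i$ by $O(1/n)$ and leaves polynomially many possible records and queries.

After rescaling to $[0,1]$, apply Lemma 3 with budget $\mu/\sqrt2$ and cap $p=(\Lambda+3)r_0$. Its hypothesis holds for large $n$. It estimates every $\min(P_ne_i,p)$ within $Cr_0^{1/4}\log n/\sqrt n$.

Define $\widetilde q_i$ as the released mean of $\bar q_i$, plus $r_0$, minus this estimate. The whole release is $\mu$-GDP. For $n\ge n_0$, with probability at least $1-\alpha/2$,
$$\big|\widetilde q_i-P_nq_i-(P_ne_i-p)_+\big|\le n^{-1/2}\qquad\text{for all }i.\tag{10}$$

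**Step 3: the region.** Let $\mathcal C^*$ consist of those $\theta\in\Theta$ for which
$$\widetilde q_{\theta,u,r}-\Lambda r/2\le(C_3+1)n^{-1/2}$$
for every index $(\theta,u,r)$ with $\mathrm{Exp}_\theta(ru)\in\Theta$. Work on the events of Steps 1 and 2, and take $n_0$ large enough that $2C_3/\sqrt n\le r_0\le r_*$.

If $\theta\in\Theta_0$, then (5) and (9) give $P_ne_i\le\Lambda r_0+2Z^*+2r_0\le p$. The positive part in (10) therefore vanishes. Minimality gives $Pq_i\le\Lambda r/2$ whenever $\mathrm{Exp}_\theta(ru)\in\Theta$. Hence $\theta\in\mathcal C^*$.

Conversely, let $\theta\in\mathcal C^*$, and let $\theta_0$ be a nearest minimizer. Suppose that $r=\delta(\theta,\theta_0)\ge1/n$, and write $\theta_0=\mathrm{Exp}_\theta(ru)$. The positive part in (10) is nonnegative, so
$$\{L_n(\theta)-L_n(\theta_0)\}/r=P_nq_{\theta,u,r}-\Lambda r/2\le(C_3+2)n^{-1/2}.$$
Viewed from $\theta_0$, this quotient differs from its population value by at most $Z^*$. Therefore $L(\theta)-\min L\le(2C_3+2)n^{-1/2}r$, as required. □
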